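\documentclass{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newdefinition{rem}{Remark}
\newproof{proof}{Proof}
\numberwithin{equation}{section}
\numberwithin{table}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\begin{frontmatter}

\title{Sharp Conditioning Estimates and Scalable Substructuring for Nonlocal Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the order of the condition numbers that arise in substructuring for nonlocal Dirichlet problems with horizon $\delta$. We use linear finite elements on quasi-uniform meshes of size $h$. The kernels are translation invariant and positive semidefinite, and may be singular and matrix valued. For a strongly elliptic kernel, the stiffness matrix has condition number of order $\Phi(h)$, an explicit truncated moment of the kernel. For shape regular subdomains of size $H\ge\eps:=\delta+2h$, with $h/H$ small, the Schur complement has condition number at most of order $\eps\Phi(h)/H$. This order is exact under a lower bound on the Fourier symbol, which holds for all radial diffusion and bond-based peridynamic kernels in dimension $d\ge2$. For the constant kernel, the bound $\delta^{-2}$ of Aksoylu and Parks is thus replaced by the rate $\delta^{-1}$ that they observed numerically. Under the same symbol bound, for $d\ge2$ and noninteracting subdomain interiors, face solves and a classical coarse Laplacian reduce the condition number to $\mathcal O((1+\log(H/\eps))^2)$. This bound is attained when the interface has an interior face of codimension two. The constants depend on the kernel only through its ellipticity or symbol constant.
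\end{abstract}

\begin{keyword}
Domain decomposition \sep nonlocal substructuring \sep nonlocal Schur complement \sep condition number \sep coarse problem \sep peridynamics.
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

A substructuring method eliminates the unknowns inside each subdomain and iterates on those that remain on the interface. For the Laplace equation, the effect of this step is well understood. With mesh size $h$ and subdomain size $H$, the stiffness matrix has condition number of order $h^{-2}$, and the Schur complement has condition number of order $(Hh)^{-1}$ \cite{Brenner}. Local solves and a coarse problem reduce the latter to $(1+\log(H/h))^2$ \cite{BPS,DSW,TW}, and the square of the logarithm is needed \cite{BrennerSung}.

This article establishes the counterparts of these three estimates for the nonlocal Dirichlet problem
\begin{equation}\label{eq:strong}
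\mathcal L u(x):=-\int_{\R^d}\bC(x'-x)\,[u(x')-u(x)]\,dx'=b(x),\qquad x\in\Omega,
\end{equation}
with $u=0$ outside $\Omega$. Here $u$ takes values in $\R^n$, and the kernel $\bC$ vanishes outside a ball of radius $\delta$, the \emph{horizon}.

Substructuring for \eqref{eq:strong} was introduced by Aksoylu and Parks \cite{AP}. They treated the scalar kernel $\chi_\delta$, the characteristic function of the ball, and two subdomains separated by an interface $\Gamma$ of thickness $\delta$. Using a Poincar\'e inequality from \cite{AM}, they proved for small $\delta$ that the stiffness matrix $K$ and the Schur complement $S_\Gamma$ satisfy
\begin{equation}\label{eq:AP}
\kappa(K)\lesssim\delta^{-2},\qquad \kappa(S_\Gamma)\lesssim\delta^{-2}.
\end{equation}
These bounds show no gain from substructuring, although the experiments in \cite{AP} indicate that $\kappa(S_\Gamma)$ grows like $\delta^{-1}$. The role of a coarse problem was left open there.

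The first bound in \eqref{eq:AP} has been refined for particular classes of kernels. Mesh dependent estimates appear in \cite{ZhouDu}. Aksoylu and Unlu \cite{AU} obtained sharp estimates for power kernels in one dimension. For kernels of fractional order $2\sigma$, the sharp order $h^{-2\sigma}\delta^{2\sigma-2}$ on quasi-uniform meshes is due to Du and Zhou; see \cite[\S12]{Acta}. Recently, Lu, Nie, Zhang and Zhang \cite{LNZZ} characterized the energy for scalar integrable kernels that are bounded below near the origin. For that class they obtained a uniform preconditioner for $K$, based on a global Poisson solver on the fine mesh. On the side of domain decomposition, a many-subdomain framework was developed in \cite{Capodaglio}, and FETI solvers were constructed and tested in \cite{XuFETI,Klar}. Schwarz methods were studied in \cite{JiangXu,Schuster}. To our knowledge, the second bound in \eqref{eq:AP} has not been improved, and no polylogarithmic bound has been proved for a nonlocal substructuring preconditioner.

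Our results concern linear elements on quasi-uniform meshes of a Lipschitz polytope. Normalize the kernel by $\int|z|^2\tr\bC(z)\,dz=1$, and put
\begin{equation}\label{eq:Phi}
\Phi(r):=\int_{\R^d}\min\Big\{1,\frac{|z|^2}{r^2}\Big\}\tr\bC(z)\,dz,\qquad \eps:=\delta+2h.
\end{equation}
In \S\ref{sec:kernels} we introduce an ellipticity condition (A) and a stronger condition (B) on the Fourier symbol. Neither requires an integrable kernel. After fixing the variational setting in \S\ref{sec:weak}, we show in \S\ref{sec:spectral} that (A) implies
\[
\kappa(K)\simeq\Phi(h).
\]
The known orders for power kernels are special cases. What is new is that one formula, with uniform constants, holds for all kernels satisfying (A), including systems. In \S\ref{sec:dd} we describe decompositions into shape regular subdomains of size $H\ge\eps$, with $h/H$ small. For these we prove in \S\ref{sec:schur} that
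\[
\kappa(S_\Gamma)\simeq\frac{\eps}{H}\,\Phi(h),
\]
where the upper bound needs (A) and the lower bound needs (B). Thus \emph{substructuring reduces the condition number by the volume fraction of the interface}. In \S\ref{sec:prec} we assume (B), $d\ge2$, and that the subdomain interiors do not interact. We construct a preconditioner $M$, whose coarse problem is the classical Laplacian, with
\[
\kappa(M^{-1}S_\Gamma)\lesssim\big(1+\log(H/\eps)\big)^2.
\]
The reverse inequality holds if the interface has an interior face of codimension two. We summarize the estimates in \S\ref{sec:conclusions}.

Several of our tools have precedents. The function $\Phi$ is familiar from the theory of L\'evy processes \cite{Pruitt}. Chains of equal steps are a standard route to nonlocal Poincar\'e inequalities; see, e.g., \cite{FKV}. Trace estimates on layers of thickness $\delta$ were proved for scalar power kernels in \cite{DTWY}. The splitting into an $H^1$ part and a small $L_2$ part in Lemma~\ref{lem:split} corresponds to one direction of the energy equivalence in \cite{LNZZ}. The preconditioner, its angular cutoff functions and the logarithmic test function are modeled on the local theory \cite{BPS,DSW,BrennerSung}.

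\section{Assumptions on the Operator $\mathcal L$}\label{sec:kernels}

Throughout, $\Omega\subset\R^d$ is a connected Lipschitz polytope of diameter one, and $0<\delta\le1$. The kernel $\bC:\R^d\to\R^{n\times n}$ is measurable and even, its values are symmetric positive semidefinite, and it vanishes for $|z|>\delta$. We write $\gamma:=\tr\bC$ and assume
\begin{equation}\label{eq:normal}
\int_{\R^d}|z|^2\gamma(z)\,dz=1.
\end{equation}
Any nonzero kernel with a finite second moment can be scaled in this way without changing $\kappa(K)$ or $\kappa(S_\Gamma)$. We use two conditions, with a constant $\nu>0$:
\begin{align}
&\int(z\cdot e)^2\,\bC(z)\,dz\ge\nu I\qquad\text{for all unit vectors }e\in\R^d,\tag{A}\\
&\Psi(\xi):=\int(1-\cos\xi\cdot z)\,\bC(z)\,dz\ge\frac\nu2\min\{|\xi|^2,\delta^{-2}\}\,I\qquad\text{for all }\xi\in\R^d.\tag{B}
\end{align}
Condition (A) is the strong ellipticity of the local operator with the same second moments. Condition (B) implies (A), because $1-\cos t\le t^2/2$. Both conditions persist if $\delta$ is replaced by a larger number.

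\begin{prop}\label{prop:radial}
Condition {\rm(B)} holds, with $\nu$ depending only on $d$, in each of the following cases:
\begin{enumerate}
\item[(i)] $n=1$, $d\ge2$, and $\gamma$ is radial (nonlocal diffusion);
\item[(ii)] $n=d\ge2$ and $\bC(z)=\gamma(z)zz^T/|z|^2$ with $\gamma$ radial (bond-based peridynamics \cite{Silling});
\item[(iii)] $n=d=1$, and $\gamma$ is a nonincreasing function of $|z|$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $e\in\R^d$ and $w\in\R^n$ be unit vectors. Put $P(\zeta)=1$ in case (i) and $P(\zeta)=(w\cdot\zeta)^2$ in case (ii). Let $g(t)$ be the mean of $(1-\cos(t\,e\cdot\zeta))P(\zeta)$ over the unit sphere. It is positive for $t>0$ and continuous in $(t,e,w)$. As $t\to0$, $g(t)/t^2$ has a positive limit. As $t\to\infty$, $g(t)$ tends to the mean of $P$, since for $d\ge2$ the Fourier transform of a polynomial density on the sphere vanishes at infinity. Both limits are uniform in $e$ and $w$. Hence $g(t)\ge c\min\{1,t^2\}$, and polar coordinates give
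\[
w^T\Psi(\xi)w\ge c\int\min\{1,|\xi|^2|z|^2\}\gamma(z)\,dz\ge c\min\{|\xi|^2,\delta^{-2}\}.
\]
In case (iii), $\gamma$ is a superposition of characteristic functions of intervals $(-r,r)$ with $r\le\delta$. For each of these,
\[
\int_{-r}^r(1-\cos\xi z)\,dz=2r\Big(1-\frac{\sin r\xi}{r\xi}\Big)\ge c\min\{\xi^2,\delta^{-2}\}\int_{-r}^rz^2\,dz.
\]
Superposition and \eqref{eq:normal} give the claim.\qed
\end{proof}

For every kernel, $\Phi(h)=h^{-2}$ when $h\ge\delta$. If $\gamma$ is a multiple of $|z|^{-d-2\sigma}\chi_\delta(z)$ with $-d/2\le\sigma<1$, then
\begin{equation}\label{eq:power}
\Phi(h)=\delta^{-2}\,\frac{(\delta/h)^{2\sigma}-1+\sigma}{\sigma},\qquad h\le\delta.
\end{equation}
At $\sigma=0$ this is to be read as $\delta^{-2}(1+2\log(\delta/h))$. The kernel of \cite{AP} is the case $\sigma=-d/2$.

\section{The Variational Formulation}\label{sec:weak}

Let $\norm\cdot$ be the norm of $L_2(\R^d)$. We write
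\[
\Delta_zu(x):=u(x+z)-u(x),\qquad |w|_z^2:=w^T\bC(z)w\le\gamma(z)|w|^2.
\]
The bilinear form of \eqref{eq:strong} and its energy density are
\[
a(u,v):=\frac12\iint(\Delta_zu)^T\bC(z)\,\Delta_zv\,dx\,dz,\qquad \cD_u(x):=\int|\Delta_zu(x)|_z^2\,dz,
\]
so that $\int\cD_u=2a(u,u)$. Let $V$ be the space of all $u\in L_2(\R^d)^n$ that vanish outside $\Omega$ and have finite energy. The weak problem is to find $u\in V$ with $a(u,v)=(b,v)$ for all $v\in V$.

Let $\cT_h$ be a conforming, shape regular, quasi-uniform simplicial mesh of $\Omega$ with largest element diameter $h$. The set $\cN$ of its interior vertices, called nodes, is assumed nonempty. The space $V_h$ consists of the continuous piecewise linear $\R^n$-valued functions that vanish on $\partial\Omega$, extended by zero. We denote by $\phi_p$ the hat function of a node $p$, by $I_h$ the nodal interpolant, and by $\underline u$ the vector of nodal values of $u$. The stiffness matrix is defined by $\underline u^TK\underline v=a(u,v)$.

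Constants hidden in $\lesssim$, $\gtrsim$ and $\simeq$ depend only on $d$, $n$, $\nu$, $\Omega$, the shape regularity and quasi-uniformity of the meshes, and the integer $m$ of \S\ref{sec:dd}. We will use the standard estimates
\begin{equation}\label{eq:fem}
\norm u^2\simeq h^d|\underline u|^2,\qquad\norm{\nabla u}\lesssim h^{-1}\norm u,\qquad u\in V_h,
\end{equation}
and their elementwise versions.

\section{Sharp Spectral Equivalence}\label{sec:spectral}

Both extreme eigenvalues of $K$ are bounded below by the same Poincar\'e inequality, applied once on $\Omega$ and once on the support of a hat function.

\subsection{A Poincar\'e inequality at every scale}

For $\ell>0$, let $\bC_\ell:=\int\min\{1,|z|^2/\ell^2\}\,\bC(z)\,dz$. The trace of this matrix is $\Phi(\ell)$.

\begin{prop}\label{prop:poincare}
If $u\in L_2(\R^d)^n$ vanishes outside a set of diameter at most $\ell$, then
\begin{equation}\label{eq:poincare}
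\int u^T\bC_\ell\,u\,dx\le8\,a(u,u).
\end{equation}
In particular, {\rm(A)} implies $\frac\nu8\norm u^2\le a(u,u)$ for all $u\in V$.
\end{prop}

\begin{proof}
Fix $z\ne0$ and let $k=\lfloor\ell/|z|\rfloor+1\le2\max\{1,\ell/|z|\}$. If $x$ lies in the given set, then $x+kz$ does not, so $u(x)=-\sum_{j=0}^{k-1}\Delta_zu(x+jz)$. By the Cauchy--Schwarz inequality, $\int|u|_z^2\,dx\le k^2\int|\Delta_zu|_z^2\,dx$. Multiplying by $\min\{1,|z|^2/\ell^2\}$ and integrating in $z$ gives \eqref{eq:poincare}. Since $\delta\le1$, condition (A) gives $\bC_1\ge\nu I$.\qed
\end{proof}

From now on, $w_h\in\R^n$ is a unit eigenvector for the largest eigenvalue of $\bC_{2h}$. That eigenvalue is at least $\Phi(2h)/n\ge\Phi(h)/(4n)$. Hence every scalar function $f$ supported in a set of diameter at most $2h$ satisfies
\begin{equation}\label{eq:small}
a(fw_h,fw_h)\ge\frac{\Phi(h)}{32n}\norm f^2.
\end{equation}

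\subsection{Upper bounds for the energy}

\begin{lem}\label{lem:upper}
We have $a(u,u)\le\frac12\norm{\nabla u}^2$ for $u\in H^1(\R^d)^n$, and $a(u,u)\lesssim\Phi(h)\norm u^2$ for $u\in V_h$.
\end{lem}

\begin{proof}
Integrate the inequality $\norm{\Delta_zu}^2\le\min\{4\norm u^2,|z|^2\norm{\nabla u}^2\}$ against $\gamma/2$. The first claim follows from \eqref{eq:normal}, and the second from \eqref{eq:fem}.\qed
\end{proof}

\subsection{The Extreme Eigenvalues of $K$}

Fix $r_0>0$ such that $\Omega$ contains a ball $B(x_0,2r_0)$, and let $u_*:=w_h\,I_h\dist(\cdot,\R^d\setminus\Omega)$. Then $|\nabla u_*|\lesssim1$, and so
\begin{equation}\label{eq:ustar}
a(u_*,u_*)\lesssim1,\qquad|u_*(x)|\ge\dist(x,\partial\Omega)-h\quad\text{for }x\in\Omega.
\end{equation}

\begin{theorem}\label{thm:K}
Assume {\rm(A)}. For all $h$ and all $\delta\le1$,
\[
\frac\nu8\le\frac{a(u,u)}{\norm u^2}\lesssim\Phi(h),\qquad 0\ne u\in V_h,
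\]
and both bounds are attained up to constants. Consequently,
\[
\lambda_{\min}(K)\simeq h^d,\qquad\lambda_{\max}(K)\simeq h^d\Phi(h),\qquad\kappa(K)\simeq\Phi(h).
\]
\end{theorem}

\begin{proof}
The two bounds are Proposition~\ref{prop:poincare} and Lemma~\ref{lem:upper}. By \eqref{eq:small}, the upper one is attained by $\phi_pw_h$. If $h\le r_0/2$, then \eqref{eq:ustar} gives $\norm{u_*}\gtrsim1$, so the lower one is attained by $u_*$. If $h>r_0/2$, then $\Phi(h)\le h^{-2}\lesssim1$, and it is attained by every $u$. The eigenvalue estimates follow from \eqref{eq:fem}.\qed
\end{proof}

\section{A Nonlocal Multi-Domain Problem}\label{sec:dd}

\subsection{Subdomains and Interface}

Let $\cT_H$ be a conforming, shape regular, quasi-uniform simplicial mesh of $\Omega$ with largest diameter $H$, and suppose that $\cT_h$ refines $\cT_H$. We partition $\Omega$ into $N\ge2$ connected subdomains $\Omega_i$, each made of at most $m$ coarse simplices. Let $\cF$ be the set of closed $(d-1)$-faces of $\cT_H$ that separate two different subdomains, and let $\Sigma$ be their union. We write $d_F$ and $d_\Sigma$ for the distances to $F$ and $\Sigma$, and $x_F$ for the barycenter of $F$.

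Every subdomain has a face in $\cF$, so every point of $\Omega$ is within $mH$ of some $x_F$. For fixed $C$, the $CH$-neighborhoods of the simplices and faces of $\cT_H$ have bounded overlap. By shape regularity, there is $c_1>0$ such that each ball $B(x_F,2c_1H)$ lies in the two simplices that share $F$. In the rest of the article we assume
\begin{equation}\label{eq:scales}
\eps=\delta+2h\le H,\qquad h\le c_1H/2.
\end{equation}

As in \cite{AP}, the interface has thickness $\delta$:
\[
\Gamma:=\{x\in\Omega:d_\Sigma(x)<\delta/2\},\qquad\cN_\Gamma:=\{p\in\cN:\operatorname{supp}\phi_p\cap\Gamma\ne\emptyset\}.
\]
We write $u_\Gamma$ for the vector of values of $u\in V_h$ on $\cN_\Gamma$. A node $p\in\cN_\Gamma$ satisfies $d_\Sigma(p)\le\eps/2$, and $\phi_p$ is supported in $\{d_\Sigma\le\eps\}$.

A fine element that misses $\Gamma$ is at distance at least $\delta/2$ from $\Sigma$. It is then disjoint from $\Sigma$, which is a union of fine faces, so its distance from $\Sigma$ is also $\gtrsim h$. Hence there is a constant $0<c_0\le\min\{c_1,1/2\}$ such that every element meeting
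\[
\Gamma_0:=\{x\in\Omega:d_\Sigma(x)<c_0\eps\}
\]
has all of its nodes in $\cN_\Gamma$. In particular, $u_\Gamma$ determines $u$ on $\Gamma_0$, and
\begin{equation}\label{eq:mass}
\norm u_{L_2(\Gamma_0)}^2\lesssim h^d|u_\Gamma|^2\lesssim\norm u_{L_2(\{d_\Sigma\le\eps\})}^2,\qquad u\in V_h.
\end{equation}

\subsection{The Schur Complement}

Let the index $I$ refer to the nodes in $\cN\setminus\cN_\Gamma$. The Schur complement is $S_\Gamma:=K_{\Gamma\Gamma}-K_{\Gamma I}K_{II}^{-1}K_{I\Gamma}$. For an interface vector $q$, the energy minimizing extension $Eq\in V_h$ has interface values $q$ and interior values $-K_{II}^{-1}K_{I\Gamma}q$. It satisfies
\begin{equation}\label{eq:schur}
s(q,q):=q^TS_\Gamma q=a(Eq,Eq)=\min\{a(u,u):u\in V_h,\ u_\Gamma=q\}.
\end{equation}

In \S\ref{sec:prec}, and only there, we need the interiors to be decoupled:
\begin{equation}
K_{II}\text{ is block diagonal with respect to the subdomains.}\tag{D}
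\end{equation}
A curve in $\Omega$ from $\Omega_i\setminus\Gamma$ to $\Omega_j\setminus\Gamma$, $i\ne j$, crosses $\Sigma$ and so has length at least $\delta$. Hence (D) holds whenever $\Omega$ is convex. In a general Lipschitz domain, any two points $x,x'$ are joined by a curve of length at most $C_\Omega|x-x'|$. There (D) holds once $\delta$ is taken to be $C_\Omega$ times the range of the kernel.

\section{Conditioning of the Nonlocal Schur Complement}\label{sec:schur}

The proof of the second bound in \eqref{eq:AP} estimates the $L_2$ norm on $\Gamma$ by the $L_2$ norm on a whole subdomain. The next lemma recovers the factor $\eps/H$ that is lost in this step.

\subsection{A trace inequality for slabs}

\begin{lem}\label{lem:slab}
Assume {\rm(A)}. Let $U$ be a measurable set within distance $\eps$ of a hyperplane, and let $U'$ be the $H$-neighborhood of $U$. Then, for $u\in V$,
\[
\nu\int_U|u|^2\le\frac{6\eps}H\int_{U'}|u|^2+12\,\eps H\int_{U'}\cD_u.
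\]
\end{lem}

\begin{proof}
Let $e$ be the unit normal of the hyperplane. Fix $z$ with $|z|\le\delta$ and $z\cdot e\ne0$, and let $k=\lceil H/|z|\rceil\le2H/|z|$. For $0\le j<k$ we have $u(x)=u(x+jz)-\sum_{l<j}\Delta_zu(x+lz)$. Squaring and averaging over $j$, we find
\[
|u(x)|_z^2\le\frac2k\sum_{j=0}^{k-1}|u(x+jz)|_z^2+2k\sum_{j=0}^{k-1}|\Delta_zu(x+jz)|_z^2.
\]
The translates $U+jz$ lie in $U'$. Because $U$ lies in a slab, a point belongs to at most $1+2\eps/|z\cdot e|\le3\eps/|z\cdot e|$ of them. Integration over $U$ therefore gives
\[
\int_U|u|_z^2\le\frac{6\eps}{|z\cdot e|}\Big(\frac{|z|}H\int_{U'}|u|_z^2+\frac{2H}{|z|}\int_{U'}|\Delta_zu|_z^2\Big).
\]
Multiply by $(z\cdot e)^2\le|z\cdot e|\,|z|$ and integrate in $z$. The claim follows from (A) on the left and \eqref{eq:normal} on the right.\qed
\end{proof}

We apply the lemma to $U=\{d_F\le\eps\}$ and sum over $F\in\cF$. Bounded overlap, Proposition~\ref{prop:poincare} and $H\le1$ give
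\begin{equation}\label{eq:trace}
\norm u_{L_2(\{d_\Sigma\le\eps\})}^2\lesssim\frac\eps H\norm u^2+\eps H\,a(u,u)\lesssim\frac\eps H\,a(u,u),\qquad u\in V.
\end{equation}

\subsection{Smoothing and cutoff}

Fix a smooth nonnegative function of integral one supported in the unit ball, and let $\eta$ be its rescaling to the ball of radius $c_0\eps$, again with integral one. Define
\[
\bar u:=u*\eta,\qquad\beta_u:=|\nabla\bar u|^2+\eps^{-2}|u-\bar u|^2.
\]

\begin{lem}\label{lem:split}
Assume {\rm(B)}, and let $u\in V$. Then $\int\beta_u\lesssim a(u,u)$. Moreover, for every ball $B$ of radius $r\ge c_0\eps$,
\begin{equation}\label{eq:localP}
\min_{c\in\R^n}\norm{u-c}_{L_2(B)}^2\lesssim r^2\int_B\beta_u.
\end{equation}
\end{lem}

\begin{proof}
By Plancherel's theorem, $a(u,u)=\int\hat u^*\Psi\hat u\,d\xi$. The multiplier $\mu(\xi)=\int e^{-i\xi\cdot x}\eta(x)\,dx$ satisfies $|\mu|\lesssim\min\{1,(\eps|\xi|)^{-1}\}$ and $|1-\mu|\lesssim\min\{1,\eps|\xi|\}$. Hence
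\[
|\xi|^2|\mu|^2+\eps^{-2}|1-\mu|^2\lesssim\min\{|\xi|^2,\eps^{-2}\}\le\min\{|\xi|^2,\delta^{-2}\},
\]
and (B) gives the first claim. For the second, write $u=\bar u+(u-\bar u)$ and apply the classical Poincar\'e inequality to $\bar u$ on $B$.\qed
\end{proof}

\begin{lem}\label{lem:cutoff}
Let $u\in V$ and $\theta:\R^d\to[0,1]$. Suppose that $\theta u$ vanishes outside $U$, and that $|\Delta_z\theta(x)|\le g(x)|z|$ for $x\in U$ and $|z|\le\delta$. Then
\[
a(\theta u,\theta u)\le2\int_U\big(\cD_u+g^2|u|^2\big).
\]
\end{lem}

\begin{proof}
Only pairs with $x\in U$ or $x+z\in U$ contribute to the energy of $\theta u$. Since $\bC$ is even, it follows that $a(\theta u,\theta u)\le\int_U\cD_{\theta u}$. Now use \eqref{eq:normal} and the identity $\Delta_z(\theta u)(x)=\theta(x+z)\Delta_zu(x)+u(x)\Delta_z\theta(x)$.\qed
\end{proof}

\subsection{The Extreme Eigenvalues of $S_\Gamma$}

\begin{theorem}\label{thm:S}
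Assume {\rm(A)} and \eqref{eq:scales}. Then
\[
\lambda_{\min}(S_\Gamma)\simeq h^d\,\frac H\eps,\qquad\lambda_{\max}(S_\Gamma)\lesssim h^d\Phi(h),\qquad\kappa(S_\Gamma)\lesssim\frac\eps H\,\Phi(h).
\]
If {\rm(B)} holds, then $\lambda_{\max}(S_\Gamma)\simeq h^d\Phi(h)$ and
\[
\kappa(S_\Gamma)\simeq\frac\eps H\,\Phi(h)\simeq\frac\eps H\,\kappa(K).
\]
\end{theorem}

\begin{proof}
\emph{Lower bound for $\lambda_{\min}$.} Applying \eqref{eq:mass} and \eqref{eq:trace} to $u=Eq$ gives $h^d|q|^2\lesssim(\eps/H)\,s(q,q)$.

\emph{Upper bound for $\lambda_{\min}$.} Let $q=(u_*)_\Gamma$. By \eqref{eq:schur} and \eqref{eq:ustar}, $s(q,q)\lesssim1$. Put $t_F:=\dist(x_F,\partial\Omega)\ge2c_1H$. The set $\Gamma_0\cap B(x_F,c_1H)$ has measure $\gtrsim\eps H^{d-1}$, and on it $|u_*|\ge t_F-c_1H-h\ge t_F/4$. Hence \eqref{eq:mass} gives
\[
h^d|q|^2\gtrsim\eps H^{d-1}\sum_{F\in\cF}t_F^2.
\]
We claim that the sum is $\gtrsim H^{-d}$. If $mH>r_0/2$, a single term suffices. Otherwise, the closed balls of radius $mH$ about the points $x_F\in B(x_0,r_0)$ cover $B(x_0,r_0/2)$. There are therefore $\gtrsim H^{-d}$ such points, and each has $t_F\ge r_0$. This proves the claim, so $h^d|q|^2\gtrsim\eps/H$.

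\emph{Upper bound for $\lambda_{\max}$.} Extending $q$ by zero in \eqref{eq:schur} gives $\lambda_{\max}(S_\Gamma)\le\lambda_{\max}(K)$, and Theorem~\ref{thm:K} applies.

\emph{Lower bound for $\lambda_{\max}$ under {\rm(B)}.} Choose $F\in\cF$ and a node $p\in F$ within $h$ of $x_F$. By \eqref{eq:scales}, the ball $B:=B(p,c_0\eps)$ lies in $\Omega$, and hence in $\Gamma_0$. Let $q$ equal $w_h$ at $p$ and zero at all other nodes, and let $u=Eq$. Then $u=\phi_pw_h$ on $B$.

Let $T$ be an element with vertex $p$, and let $T'$ be $T$ shrunk towards $p$ by the factor $c_0$. Then $T'$ lies in the closed ball of radius $c_0\eps/2$ about $p$. On $T'$ the function $\phi_p$ is affine with range $[1-c_0,1]$. By Lemma~\ref{lem:split},
\begin{equation}\label{eq:first}
h^d\lesssim\min_c\norm{u-c}_{L_2(B)}^2\lesssim\eps^2a(u,u).
\end{equation}
Next choose $\theta:\R^d\to[0,1]$ equal to one on $T'$ and to zero outside $B$, with Lipschitz constant $2/(c_0\eps)$. Then $\theta u=\theta\phi_pw_h$ and $\norm{\theta\phi_p}^2\gtrsim h^d$. Using \eqref{eq:small}, Lemma~\ref{lem:cutoff} with $U=B$, and \eqref{eq:first}, we obtain
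\[
h^d\Phi(h)\lesssim a(\theta u,\theta u)\lesssim a(u,u)+\eps^{-2}h^d\lesssim a(u,u)=s(q,q).
\]
Since $|q|=1$, the proof is complete.\qed
\end{proof}

\begin{rem}\label{rem:P0}
For the constant kernel and $h\le\delta$, Theorems~\ref{thm:K} and \ref{thm:S} also hold for piecewise constant elements. The interface unknowns are then the elements that meet $\Gamma$. Three changes are needed. First, Lemma~\ref{lem:upper} is replaced on the discrete space by $a(u,u)\le2\norm u^2\int\gamma$, where $\int\gamma\simeq\delta^{-2}\simeq\Phi(h)$. Second, $u_*$ is defined by element averages of the distance function. These differ from that function by at most $h$, so $a(u_*,u_*)\lesssim1+\delta^{-2}h^2\lesssim1$. Third, $\phi_p$ is replaced by the characteristic function of $T$. The first inequality in \eqref{eq:first} then holds because $B\cap T$ and $B\setminus T$ both have measure $\gtrsim h^d$.
\end{rem}

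\subsection{Comparison with Reported Numerical Results}

The experiments in \cite{AP} use two subdomains, so $H\simeq1$, and $h\le\delta$. Their kernel $\chi_\delta$ has second moment of order $\delta^{d+2}$. In that normalization, Theorem~\ref{thm:S} reads
\[
\lambda_{\min}(S_\Gamma)\simeq h^d\delta^{d+1},\qquad\lambda_{\max}(S_\Gamma)\simeq h^d\delta^d,\qquad\kappa(S_\Gamma)\simeq\delta^{-1}.
\]
These are the rates observed there for $d=1,2$. The theorem also predicts that $\kappa(S_\Gamma)/(\delta\,\kappa(K))$ stays between two constants. The piecewise constant data tabulated in \cite{AP} give $1.93$, $1.99$, $2.03$ for $d=1$ and $1/\delta=20,40,80$. They give $2.61$, $2.92$, $2.75$ for $d=2$ and $1/\delta=10,20,40$.

\section{A Preconditioner with a Coarse Problem}\label{sec:prec}

In this section we assume $d\ge2$, (B), (D) and \eqref{eq:scales}, and we write $L:=1+\log(H/\eps)$.

\subsection{Definition of the Preconditioner}

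For $F\in\cF$, let $\cN_F:=\{p\in\cN_\Gamma:d_F(p)\le\eps\}$. These sets cover $\cN_\Gamma$. Let $R_F$ be the restriction to $\cN_F$, and put $S_F:=R_FS_\Gamma R_F^T$. By (D), applying $S_F^{-1}$ amounts to one nonlocal Dirichlet solve on $\cN_F$ and the interiors of the neighboring subdomains.

Let $V_H\subset V_h$ be the piecewise linear space on $\cT_H$. Let $A_H$ be the matrix of the \emph{classical} form $\norm{\nabla v}^2$ on $V_H$, and let $R_0^T$ map the coarse nodal values of $v$ to $v_\Gamma$. We define
\[
M^{-1}:=R_0^TA_H^{-1}R_0+\sum_{F\in\cF}R_F^TS_F^{-1}R_F,
\]
where the first term is omitted if $V_H=\{0\}$. The standard identity for additive preconditioners \cite[Chapter~2]{TW} states that
\begin{equation}\label{eq:additive}
q^TMq=\min\Big\{\norm{\nabla v}^2+\sum_Fs(q_F,q_F)\;:\;q=v_\Gamma+\sum_Fq_F\Big\}.
\end{equation}
Here $v\in V_H$, and $q_F$ is an interface vector that vanishes outside $\cN_F$.

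\subsection{A partition of unity and a logarithmic Hardy inequality}

We call the $(d-2)$-faces of the members of $\cF$ \emph{ridges}. Let $\rho$ be the distance to the union of the ridges, and put
\[
\omega:=(\eps+\rho)^{-1}.
\]
Then $\omega(x)\le2\omega(x')$ whenever $|x-x'|\le\eps$. There is also a constant $C_1\ge1$ such that
\begin{equation}\label{eq:ridge}
\rho\le C_1(d_F+d_{F'})\qquad\text{for all }F\ne F'\text{ in }\cF.
\end{equation}
To see this, let $y\in F$ be nearest to $x$. By shape regularity, the open ball about $y$ of radius $c\dist(y,\partial F)$ lies in the interior of the union of the two simplices sharing $F$. It therefore misses $F'$. Thus $c\dist(y,\partial F)\le d_{F'}(y)\le d_F(x)+d_{F'}(x)$, and \eqref{eq:ridge} follows from $\rho(x)\le d_F(x)+\dist(y,\partial F)$.

\begin{lem}\label{lem:pou}
There are functions $\theta_F:\R^d\to[0,1]$, $F\in\cF$, with sum one, such that $\theta_F$ vanishes on $\cN_\Gamma\setminus\cN_F$. On the $2H$-neighborhood of $\Omega$, they are locally Lipschitz, $|\nabla\theta_F|\lesssim\omega$, and $d_F\lesssim H$ wherever $\theta_F\ne0$.
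\end{lem}

\begin{proof}
Let $c_2=1/(8C_1)$, and define
\[
\psi_F:=\max\Big\{0,\;1-\frac{d_F-d_\Sigma}{c_2(\eps+\rho)}\Big\},\qquad\theta_F:=\psi_F\Big/\sum_{F'\in\cF}\psi_{F'}.
\]
The denominator is at least one, since $\psi_{F'}=1$ for a nearest face $F'$. Where $\psi_F>0$, we have $0\le d_F-d_\Sigma<c_2(\eps+\rho)$, and therefore $|\nabla\psi_F|\le(2/c_2+1)\omega$. On the $2H$-neighborhood of $\Omega$ we have $d_\Sigma\lesssim H$ and $\rho\lesssim H$. There $\psi_F>0$ implies $d_F\lesssim H$, so only boundedly many $\psi_F$ are nonzero near each point. This gives $|\nabla\theta_F|\lesssim\omega$.

Finally, let $p\in\cN_\Gamma$ and $\psi_F(p)>0$. If $F$ is a nearest face to $p$, then $d_F(p)\le\eps/2$. Otherwise \eqref{eq:ridge}, applied to $F$ and a nearest face, gives $\rho(p)\le2C_1d_F(p)$. Then $d_F(p)<\eps/2+\eps/8+d_F(p)/4$. In both cases $d_F(p)\le\eps$, so $p\in\cN_F$.\qed
\end{proof}

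\begin{lem}\label{lem:hardy}
For all $u\in V$,
\[
\int\omega^2|u|^2\lesssim L^2\big(a(u,u)+H^{-2}\norm u^2\big).
\]
\end{lem}

\begin{proof}
Let $f$ be smooth on the closed disc $D\subset\R^2$ of radius $H$, and use polar coordinates $(r,\vartheta)$. For $0<r<H$ and $H/2<r'<H$, the Cauchy--Schwarz inequality gives
\[
|f(r,\vartheta)|^2\le2|f(r',\vartheta)|^2+2\Big(1+\log\frac Hr\Big)\int_0^H|\partial_tf(t,\vartheta)|^2\,t\,dt.
\]
Average over $r'$ and integrate against $(\eps+r)^{-2}r\,dr\,d\vartheta$. Since $\int_0^H(1+\log(H/r))(\eps+r)^{-2}r\,dr\lesssim L^2$, we get
\begin{equation}\label{eq:hardy2}
\int_D\frac{|f|^2}{(\eps+r)^2}\lesssim L^2\int_D\big(|\nabla f|^2+H^{-2}|f|^2\big).
\end{equation}

For a ridge $G$, let $r_G$ be the distance to its affine hull. Let $Z_G$ be the cylinder of points with $r_G<H$ whose projection onto that hull is within $H$ of $G$. These cylinders have bounded overlap, and
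\[
\omega^2\le H^{-2}+\sum_G\mathbf 1_{Z_G}\,(\eps+r_G)^{-2}.
\]
Applying \eqref{eq:hardy2} to $\bar u$ on the cross sections of each $Z_G$ gives
\[
\int\omega^2|\bar u|^2\lesssim L^2\big(\norm{\nabla\bar u}^2+H^{-2}\norm{\bar u}^2\big).
\]
In addition, $\int\omega^2|u-\bar u|^2\le\eps^{-2}\norm{u-\bar u}^2$ and $\norm{\bar u}\le\norm u$. Lemma~\ref{lem:split} completes the proof.\qed
\end{proof}

\subsection{A coarse approximation}

The next construction is of Cl\'ement type \cite{Clement}.

\begin{lem}\label{lem:coarse}
For every $u\in V$ there is $v\in V_H$ with
\[
\norm{\nabla v}^2+H^{-2}\norm{u-v}^2\lesssim a(u,u).
\]
\end{lem}

\begin{proof}
At an interior coarse vertex $p$, let $v(p)$ be the mean of $u$ over $B(p,H)$. At a boundary vertex, let $v(p)=0$, which is the mean of $u$ over $B(p,H)\setminus\Omega$. Since $\Omega$ is Lipschitz, both sets have measure $\gtrsim H^d$.

For $T\in\cT_H$, let $B_T$ be the ball of radius $2H$ about one of its vertices, and let $u_T$ be the mean of $u$ over $B_T$. By \eqref{eq:localP}, each vertex $p$ of $T$ satisfies
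\[
H^d|v(p)-u_T|^2\lesssim\norm{u-u_T}_{L_2(B_T)}^2\lesssim H^2\int_{B_T}\beta_u.
\]
Therefore $\norm{\nabla v}_{L_2(T)}^2+H^{-2}\norm{u-v}_{L_2(T)}^2\lesssim\int_{B_T}\beta_u$. We sum over $T$ and apply Lemma~\ref{lem:split}.\qed
\end{proof}

\subsection{The Conditioning of the Preconditioned Operator}

\begin{theorem}\label{thm:prec}
Assume $d\ge2$, {\rm(B)}, {\rm(D)} and \eqref{eq:scales}. Then, for every interface vector $q$,
\begin{equation}\label{eq:precequiv}
s(q,q)\lesssim q^TMq\lesssim\big(1+\log(H/\eps)\big)^2s(q,q).
\end{equation}
Hence $\kappa(M^{-1}S_\Gamma)\lesssim(1+\log(H/\eps))^2$. If some ridge is not contained in $\partial\Omega$, then
\[
\kappa(M^{-1}S_\Gamma)\simeq\big(1+\log(H/\eps)\big)^2.
\]
\end{theorem}

\begin{proof}
\emph{The first inequality in \eqref{eq:precequiv}.} Consider any decomposition in \eqref{eq:additive}. By \eqref{eq:schur} and Lemma~\ref{lem:upper}, $s(v_\Gamma,v_\Gamma)\le\frac12\norm{\nabla v}^2$. By (D), the interior values of $Eq_F$ vanish in every subdomain at distance greater than $3H$ from $F$. So $Eq_F$ is supported within $CH$ of $F$. For each $x$ and $|z|\le\delta$, only boundedly many of the differences $\Delta_zEq_F(x)$ are therefore nonzero. It follows that
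\[
s\Big(\sum_Fq_F,\sum_Fq_F\Big)=a\Big(\sum_FEq_F,\sum_FEq_F\Big)\lesssim\sum_Fs(q_F,q_F).
\]
The triangle inequality and \eqref{eq:additive} give $s(q,q)\lesssim q^TMq$.

\emph{The second inequality in \eqref{eq:precequiv}.} Let $u=Eq$, take $v$ from Lemma~\ref{lem:coarse}, and put $\tilde u:=u-v\in V_h$. By Lemmas~\ref{lem:upper} and \ref{lem:coarse},
\begin{equation}\label{eq:rem}
\norm{\nabla v}^2+a(\tilde u,\tilde u)+H^{-2}\norm{\tilde u}^2\lesssim s(q,q).
\end{equation}
Define $u_F:=I_h(\theta_F\tilde u)$ and $q_F:=(u_F)_\Gamma$. By Lemma~\ref{lem:pou}, this is an admissible decomposition in \eqref{eq:additive}. Let $U_F$ be the union of the fine elements on which $\theta_F$ does not vanish identically. These sets have bounded overlap. Lemma~\ref{lem:cutoff}, with $g$ a constant multiple of $\omega$, gives
\[
a(\theta_F\tilde u,\theta_F\tilde u)\lesssim\int_{U_F}\big(\cD_{\tilde u}+\omega^2|\tilde u|^2\big).
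\]

It remains to estimate the interpolation error $e_F:=u_F-\theta_F\tilde u$, which lies in $H^1(\R^d)^n$ and vanishes outside $U_F$. On a fine element $T$, pick $x_T\in T$ and let $\theta':=\theta_F-\theta_F(x_T)$. Then $e_F=I_h(\theta'\tilde u)-\theta'\tilde u$ on $T$, where $|\theta'|\lesssim h\,\omega(x_T)$ and $|\nabla\theta'|\lesssim\omega(x_T)$. The inverse inequality gives
\[
\norm{\nabla e_F}_{L_\infty(T)}\lesssim\norm{\nabla(\theta'\tilde u)}_{L_\infty(T)}\lesssim\omega(x_T)\norm{\tilde u}_{L_\infty(T)}.
\]
As $\tilde u$ is affine on $T$, we obtain $\norm{\nabla e_F}_{L_2(T)}\lesssim\norm{\omega\tilde u}_{L_2(T)}$. By Lemma~\ref{lem:upper}, $a(e_F,e_F)\lesssim\int_{U_F}\omega^2|\tilde u|^2$. Summing over $F$, and using Lemma~\ref{lem:hardy} and \eqref{eq:rem}, we conclude that
\[
\sum_Fs(q_F,q_F)\le\sum_Fa(u_F,u_F)\lesssim a(\tilde u,\tilde u)+\int\omega^2|\tilde u|^2\lesssim L^2s(q,q).
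\]
Together with \eqref{eq:rem} and \eqref{eq:additive}, this proves \eqref{eq:precequiv}.

\emph{Sharpness.} If $q$ is supported in a single set $\cN_F$, then \eqref{eq:additive} gives $q^TMq\le s(q,q)$. So $\lambda_{\max}(M^{-1}S_\Gamma)\ge1$, and it suffices to find $q\ne0$ with $q^TMq\gtrsim L^2s(q,q)$. Since a condition number is at least one, we may assume that $H/\eps$ exceeds any fixed constant.

Let $G\not\subset\partial\Omega$ be a ridge of $F\in\cF$. On a circuit around $G$, the subdomain changes at least twice. Hence a second face $F'\in\cF$ contains $G$. We use cylindrical coordinates $(y,r,\vartheta)$ centered at the barycenter of $G$, with $y\in\R^{d-2}$ along $G$. For $d=2$, the variable $y$ is absent. By shape regularity there is $R\simeq H$ such that $B(0,4R)$ lies in $\Omega$ and meets only those faces of $\cT_H$, of any dimension, that contain $G$. In this ball, $F$ and $F'$ are half-hyperplanes, say $\vartheta=0$ and $\vartheta=\vartheta'$. Put
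\[
r_1:=3C_1\eps,\qquad\ell:=\log(R/r_1)\simeq L,\qquad Z:=\{|y|\le R,\ r_1\le r\le R\}.
\]

Define $f:=\chi(y)\log(R/\max\{r,r_1\})$ for $r\le R$, and $f:=0$ for $r>R$. Here $\chi(y)$ is $2-|y|/R$ truncated to $[0,1]$, and $\chi=1$ if $d=2$. Let $u:=w_hI_hf$ and $q:=u_\Gamma\ne0$. Both $f$ and $u$ are supported in $B(0,4R)$, and their gradients are $\lesssim(\eps+r)^{-1}$. Therefore
\begin{equation}\label{eq:test}
s(q,q)\le\tfrac12\norm{\nabla u}^2\lesssim H^{d-2}L,\qquad|\bar u-w_hf|\lesssim1.
\end{equation}

Take any decomposition of $q$ in \eqref{eq:additive}, and let $\tilde u_F:=Eq_F$. On $Z$ we have $\rho=r$. By \eqref{eq:ridge}, a point $x\in Z$ on one face of $\cF$ is at distance at least $3\eps$ from every other face. The ball $B(x,c_0\eps)$ lies in $\Gamma_0$, and the values of a finite element function on it depend only on interface nodes within $\eps$ of $x$. If $x\in Z\cap F$, these nodes belong to no face set other than $\cN_F$, so $\tilde u_F=u-v$ on the ball. If $x\in Z\cap F'$, none of them belongs to $\cN_F$, so $\tilde u_F=0$ on the ball. Consequently,
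\[
\tilde u_F*\eta=\bar u-\bar v\ \text{ on }Z\cap F,\qquad\tilde u_F*\eta=0\ \text{ on }Z\cap F'.
\]
Introduce the seminorm
\[
\norm g_*^2:=\int_{|y|\le R}\int_{r_1}^R|g(y,r,0)|^2\,\frac{dr}r\,dy.
\]
Integrating along circular arcs from $F'$ to $F$, we find on $Z\cap F$ that $|\bar u-\bar v|^2\le2\pi r^2\int_0^{2\pi}|\nabla(\tilde u_F*\eta)|^2\,d\vartheta$. By Lemma~\ref{lem:split},
\[
\norm{\bar u-\bar v}_*^2\le2\pi\norm{\nabla(\tilde u_F*\eta)}^2\lesssim s(q_F,q_F).
\]

Let $v_0(y)$ be the value of $v$ at the point $y$ of the axis $r=0$. On $Z$ we have $|\bar v-v_0|\le2r\norm{\nabla v}_{L_\infty}\lesssim rH^{-d/2}\norm{\nabla v}$. Hence $\norm{\bar v-v_0}_*^2\lesssim\norm{\nabla v}^2$. By \eqref{eq:test}, $\norm{w_hf-\bar u}_*^2\lesssim H^{d-2}\ell$. On the other hand, the substitution $t=\log(R/r)$ gives
\[
\norm{w_hf-v_0}_*^2=\int_{|y|\le R}\int_0^\ell|tw_h-v_0(y)|^2\,dt\,dy\gtrsim H^{d-2}\ell^3.
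\]
The triangle inequality now yields
\[
H^{d-2}\ell^3\lesssim H^{d-2}\ell+s(q_F,q_F)+\norm{\nabla v}^2.
\]
For large $\ell$, the first term on the right is absorbed by the left side. Minimizing over decompositions and using \eqref{eq:test}, we obtain $q^TMq\gtrsim H^{d-2}L^3\gtrsim L^2s(q,q)$.\qed
\end{proof}

\begin{rem}
For fixed $\delta$ and $H$, the bound in Theorem~\ref{thm:prec} stays finite as $h\to0$, however singular the kernel is. In contrast, for a nonintegrable kernel $\Phi(h)\to\infty$, so $\kappa(K)$ and $\kappa(S_\Gamma)$ are unbounded.
\end{rem}

\section{Conclusions and Future Work}\label{sec:conclusions}

\begin{table}[ht]
\centering\footnotesize
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lccc}
Regime & $\kappa(K)$ & $\kappa(S_\Gamma)$ & $\kappa(M^{-1}S_\Gamma)$\\ \hline\hline
$h\le\delta$, $\sigma<0$ & $\delta^{-2}$ & $(H\delta)^{-1}$ & $(1+\log\frac H\delta)^2$\\
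$h\le\delta$, $\sigma=0$ & $\delta^{-2}(1+\log\frac\delta h)$ & $(H\delta)^{-1}(1+\log\frac\delta h)$ & $(1+\log\frac H\delta)^2$\\
$h\le\delta$, $\sigma>0$ & $\delta^{2\sigma-2}h^{-2\sigma}$ & $H^{-1}\delta^{2\sigma-1}h^{-2\sigma}$ & $(1+\log\frac H\delta)^2$\\
$h\ge\delta$ & $h^{-2}$ & $(Hh)^{-1}$ & $(1+\log\frac Hh)^2$\\ \hline
\end{tabular}
\caption{Exact orders for the diffusion and peridynamic kernels with $\gamma\propto|z|^{-d-2\sigma}\chi_\delta$ and fixed $\sigma\in[-d/2,1)$, under the hypotheses of Theorems~\ref{thm:K}--\ref{thm:prec}. The last column requires $d\ge2$, (D) and an interior ridge.}
\label{table:summary}
\end{table}

The upper bounds \eqref{eq:AP} have been replaced by two-sided estimates that are explicit in the kernel, the horizon, the mesh size and the subdomain size. Under (B), the kernel enters $\kappa(K)$ and $\kappa(S_\Gamma)$ only through $\Phi(h)$, and it disappears from the bound for the preconditioned operator. Table~\ref{table:summary} lists the resulting orders for power kernels. They follow from \eqref{eq:power}, which also describes the transition at $\sigma=0$. The last row recovers the classical local estimates. In the first row, the same estimates hold with $\delta$ in place of $h$.

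Several questions remain. Our preconditioner uses only Dirichlet problems, so the analysis does not cover the FETI solvers of \cite{XuFETI,Klar} or nonlocal versions of BDDC. Those methods require estimates for subdomain Neumann forms that are uniform in the kernel. We have also not treated graded meshes, quadrature errors, or material coefficients with large jumps between subdomains.

\end{document}
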